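\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of Detection as Regression:\\ Optimal Encodings of Sets for Median Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Median smoothing certifies an object detector by encoding its unordered list of boxes as a vector and bounding each coordinate separately. Chiang et al., who introduced the method, proposed looking for a better encoding than sorting and binning. We determine how good any encoding can be. We measure an encoding by its \emph{inflation}, the worst ratio between the error it certifies and the jitter of the base detector under noise. For $n$ boxes, $N$ coordinates and certification percentile $p$, the optimal inflation is $\sqrt n$ up to logarithmic factors once $N$ exceeds about $n/p$. When $n^C\le N<1/(2p)$, it is $(1+n/\log N)^{4/5}$ up to a constant factor. Both lower bounds hold for arbitrary encoders and decoders. Behind the second result is a geometric theorem: for all $k\ge2$ and $N\ge n^{C(k)}$, the least distortion of the bottleneck distance on $n$-point multisets of $\R^k$ in $\ell_\infty^N$ is $\Theta_k\big((1+n/\log N)^{k/(k+1)}\big)$.
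\end{abstract}

\section{Introduction}

Randomized smoothing gives any classifier a provable robustness radius \cite{lecuyer,cohen}. Chiang et al.~\cite{chiang} carried it over to object detectors in two steps. They showed that the median of a noisy real-valued output stays between two percentiles under attack. They then turned a list of boxes into a vector of real outputs by sorting and binning. The second step is a heuristic, and it matters: its variants range from $1.24\%$ to $4.18\%$ certified average precision in their experiments. They left the search for a better reduction, possibly a learned one, to future work.

It is not obvious that such reductions face any limit. (i) A median uses only the order of its inputs, so the encoder need not be continuous. (ii) Extra coordinates require no extra calls to the detector, so the vector can be much longer than the list. (iii) Coordinate-wise bounds correspond to the $\ell_\infty$ norm, in which every finite metric space embeds isometrically.

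In this paper, we find the price of the best possible reduction; see Table~\ref{tb:main}. It is polynomial in the number of boxes unless the vector is extremely long, and its exponent depends on the percentile used for certification. The hard detectors move boxes along conveyor belts so that no short list of coordinates can tell on which side of a gap one box lies. For extreme percentiles, we match the lower bound with an encoder built from random bins and density-adapted linear tests. This also determines, up to a constant factor, the optimal sup-norm distortion of the bottleneck distance, from polynomial to exponential target dimension.

\begin{table}[htb]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Method} & \textbf{Inflation for $n$ boxes}\\ \midrule
Sorting and binning \cite{chiang} & grows with the image size\\
Best reduction, $n^C\le N<1/(2p)$ & $\Theta\big((1+n/\log N)^{4/5}\big)$\\
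Best reduction, $N\ge Cn\log^2\Delta/p$ & $\sqrt n$, up to logarithms of $n$, $N$, $1/p$\\
Center smoothing \cite{center} (not coordinate-wise) & at most $2$\\ \bottomrule
\end{tabular}
\caption{The two middle rows are the results of this paper. Here $\Delta$ is the image side in pixels.}
\label{tb:main}
\end{table}

\section{Background}
We review the closest results and the ideas that we borrow.

\paragraph{Certified defenses for structured outputs.}
Center smoothing \cite{center} returns the center of a smallest ball holding half of the noisy outputs. It works in any metric space and loses only a constant factor. ObjectSeeker \cite{seeker} certifies detectors against patch attacks by masking. These works replace the reduction to regression and do not address how well it can be done.

\paragraph{Vector encodings of point sets.}
Sorting several linear projections of a multiset gives a bi-Lipschitz encoding \cite{almgren,balan}. For Euclidean matching cost and Euclidean targets, Dym et al.~\cite{dym} show that such encodings achieve distortion $O(n^2)$ and cannot beat $\Omega(\sqrt n)$. Their lower bound is specific to sorted projections. Hilbert embeddings of the bottleneck distance have been studied for persistence diagrams \cite{carriere,mitra}, and low-dimensional $\ell_\infty$ embeddings for the Hausdorff distance, which ignores multiplicities \cite{farach}. We know of no published bounds of the right order for the bottleneck distance in $\ell_\infty^N$.

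\paragraph{Tools.}
Our lower bounds are related to the communication complexity of estimating $\ell_\infty$ distances \cite{bjks} and to the problem of blocking the cycles of a discrete torus \cite{bklo}. We use the Lipschitz lemma of Salman et al.~\cite{salman} and Nisan's comparison protocol \cite{nisan}. Our upper bounds use the squared-cosine densities of \cite{kindler}, random partitions as in \cite{ckr,klmn}, the generic-direction argument for sorted projections \cite{almgren,dym}, and Barvinok's tensor-power approximation of convex bodies \cite{barvinok}.

\section{Detection Certificates and Their Inflation}

In this section, we describe the class of reductions and how we score them. Throughout, $n\ge2$. The constants $c,C$ and those hidden in $O(\cdot)$ depend only on $k$.

\paragraph{Representation.}
A detection is a point of $\R^k$, with $k=4$ for a bounding box. A \emph{list} is a multiset of $n$ points, and $\XX_n(\R^k)$ is the set of lists. We write $\|\cdot\|$ for the sup norm and compare lists by the \emph{bottleneck distance}
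\[
W(X,Y)=\min_{\text{bijections }\pi:X\to Y}\ \max_{x\in X}\|x-\pi(x)\|.
\]
Closed balls for $W$ are written $B(X,\rho)$. Detectors output lists in the finite set $\XX$ of lists with points in $\{0,\dots,\Delta\}^k$, where $\Delta\ge3n$.

\paragraph{Reductions.}
A \emph{reduction} consists of an encoder $r:\XX\to\R^N$ and a decoder $g:\R^N\to\XX$, both arbitrary. Given a base detector $f$, an input $x$ and noise $G\sim N(0,\sigma^2I)$, let $Z=f(x+G)$. The smoothed detector applies $g$ to the coordinate-wise median of $r(Z)$.

\paragraph{Certificates.}
Let $p=\Phi(-\epsilon/\sigma)<1/2$, where $\Phi$ is the standard Gaussian CDF. By \cite{chiang}, after any perturbation of $\ell_2$-norm less than $\epsilon$, the $i$-th median lies in the \emph{certified interval}
\begin{equation}
I_i=\{v\in\R:\ \PP[r_i(Z)\le v]>p\ \text{ and }\ \PP[r_i(Z)\ge v]>p\}.
\end{equation}
This is a nonempty closed interval whose endpoints are values of $r_i$. The certificate states that the output lies in $g(I_1\times\dots\times I_N)$. It depends only on the law of $Z$, and every law on $\XX$ arises from some base detector.

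\begin{definition}
A random list $Z$ is \emph{$\rho$-concentrated} at $X\in\XX$ if $\PP[W(Z,X)>\rho]\le p/2$. The \emph{inflation} of a reduction is the least $D$ such that, whenever $\rho\ge1$ and $Z$ is $\rho$-concentrated at $X$,
\[
g(I_1\times\dots\times I_N)\subseteq B(X,D\rho).
\]
\end{definition}

Inflation is at least $1$, since a constant $Z$ can be $1$-concentrated at two lists that are $2$ apart. Sorting boxes by a key is far from this ideal. If two distant boxes in one bin have nearly equal keys, one pixel of jitter swaps them, and the intervals of both slots span both boxes. Center smoothing stays within $2\rho$ of $X$, because $B(X,\rho)$ keeps more than half of the mass under attack.

A map $r$ into $\ell_\infty^N$ has \emph{distortion} at most $D$ if, after rescaling, $W(X,Y)/D\le\|r(X)-r(Y)\|\le W(X,Y)$ for all $X,Y$.

\begin{lemma}\label{lem:basic}
(a) Suppose that a reduction has inflation $D$, and that two random lists are $\rho$-concentrated at $X$ and $Y$, where $\rho\ge1$ and $W(X,Y)>2D\rho$. Then their certified intervals are disjoint in some coordinate.

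(b) An encoder of distortion $D$ has a decoder with inflation at most $2D$ for every $p$.
\end{lemma}
\begin{proof}
(a) Otherwise some $v$ lies in both products of intervals, and $g(v)$ is within $D\rho$ of both $X$ and $Y$. (b) Let $g(v)$ minimize $\|r(\cdot)-v\|$. Every $v\in I_1\times\dots\times I_N$ is within $\rho$ of $r(X)$, so $\|r(g(v))-r(X)\|\le2\rho$.
\end{proof}

\section{Limits of Median Smoothing for Sets}

\paragraph{Moderate percentiles.}
The experiments of \cite{chiang} use $\epsilon/\sigma=1.44$, so $p\approx0.075$. At such percentiles the price is $\sqrt n$.

\begin{theorem}\label{thm:moderate}
Let $k\ge3$ and $0<p\le1/4$.
\begin{itemize}
\item[(a)] Every reduction has inflation at least $c\sqrt{n/\big(\log(n/p)\log(nN)\big)}$.
\item[(b)] If $N\ge Cn\log^2\Delta/p$, some reduction has inflation at most $C\sqrt{n\log(1/p)}$.
\end{itemize}
\end{theorem}

For the lower bound, we fill two interlocking regions with points and join them by $m\asymp n$ gates, each holding a single point. Running the conveyor through any one gate for a full turn moves one point between the regions. Since the points carry no labels, the result does not reveal which gate was used. We show that noise of size about $\sqrt{\log(nN)/m}$ on each conveyor hides the move from all $N$ coordinates. The full proof is in Appendices~\ref{app:conveyor} and~\ref{app:moderate}.

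\paragraph{Extreme percentiles.}
Larger attack radii require smaller $p$. Once $p<1/(2N)$, each coordinate can be spoiled by its own rare event, and the exponent changes.

\begin{theorem}\label{thm:extreme}
Let $k\ge2$.
\begin{itemize}
\item[(a)] If $p<1/(2N)$, every reduction has inflation at least $c\,(1+n/\log(nN))^{k/(k+1)}$.
\item[(b)] If $N\ge n^C$, some reduction has inflation at most $C(1+n/\log N)^{k/(k+1)}$ for every $p$.
\end{itemize}
\end{theorem}

The exponent comes from a count. A cube of side $L$ has room for $L^k$ gates, and feeding them all from one depot takes $L^{k+1}$ points. About $\log N$ such cubes force inflation $L^k$; see Appendix~\ref{app:extreme}.

\paragraph{Stable encodings.}
The same law governs bi-Lipschitz encodings, with no restriction to a pixel grid.

\begin{theorem}\label{thm:embed}
Let $k\ge2$ and $N\ge n^C$. The least distortion of a map from $(\XX_n(\R^k),W)$ into $\ell_\infty^N$ lies between
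\[
c\Big(1+\frac{n}{\log N}\Big)^{\frac{k}{k+1}}\qquad\text{and}\qquad C\Big(1+\frac{n}{\log N}\Big)^{\frac{k}{k+1}}.
\]
\end{theorem}

We prove the upper bound in Appendix~\ref{app:upper}. By Lemma~\ref{lem:basic}(b), it implies Theorem~\ref{thm:extreme}(b). By the same lemma, Theorem~\ref{thm:extreme}(a) implies the lower bound.

\paragraph{Other metrics.}
All our hard lists have points in $[0,n]^k$. For $k=4$, adding $\Delta-n$ to the last two coordinates turns them into valid boxes that share a square of side at least $\Delta/3$. On such boxes, $1-\mathrm{IoU}$ is within a constant factor of the sup distance divided by $\Delta$. The lower bounds therefore also hold when matched boxes are compared by $1-\mathrm{IoU}$. For $k=2$, translating the lists far from the diagonal shows that every vectorization of $n$-point persistence diagrams in $\ell_\infty^N$ has distortion $\Omega\big((n/\log(nN))^{2/3}\big)$.

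\section{Building the Optimal Encoder}

We outline the encoder of Theorem~\ref{thm:embed}. It suffices to find a random test that, with probability $N^{-c}$, tells apart two given lists at constant distance and is unaffected by moving their points by $\eta$. The distortion is then $O(1/\eta)$.

\paragraph{Binning.}
We cut space by random cubes of radius about $R$. If a cube has fewer than about $R/\eta$ points nearby, its boundary is likely to stay $\eta$ away from all of them. Such cubes give bins that no point can enter or leave. The crowded cubes are merged into one bin.

\paragraph{Testing a bin.}
We round the number of points near each unit cell very coarsely. Over the $R^k$ cells of a cube, all roundings are stable with constant probability when $\eta\approx R^{-k}$. If the two lists have different rounded densities, we are done. Otherwise their common density defines a norm on test functions, Hall's theorem provides a function that tells them apart, and Barvinok's method replaces it by a member of a short list.

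\paragraph{Balancing.}
With $\eta\approx R^{-k}$, there are $O(n/R^{k+1})$ crowded cubes, and each costs a constant factor in the success probability. We can afford $\log N$ of them, so $R^{k+1}\approx n/\log N$.

\section{Conclusion and Future Work}
We determined the worst-case cost of reducing detection to coordinate-wise regression. With polynomially many coordinates, no encoder, learned or otherwise, approaches the constant factor of center smoothing.

Three questions remain. Theorem~\ref{thm:moderate} leaves a logarithmic gap. We do not know how the exponent passes from $4/5$ to $1/2$ as $Np$ grows from $1$ to about $n$. Finally, our upper bounds are existence results, and we do not claim efficient encoding or decoding.

\section*{Broader Impact}
These results may help designers of safety-critical systems choose between coordinate-wise and set-level certificates. They concern worst-case detectors and certificates for the whole list. They do not rule out useful certificates on typical images or for individual objects.

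\appendix

\section{Conveyor Networks}\label{app:conveyor}

Both lower bounds use the following construction. We write multisets as sums of point masses $\delta_z$.

A \emph{network} is a finite directed graph. Each vertex $v$ has a position in $\R^k$ and an integer \emph{stock} $s_v$. Each edge $e$ has a constant-speed path $\gamma_e:[0,1]\to\R^k$ of length $\ell_e$ from its tail to its head, and a number $K_e\ge1$ of \emph{riders}. A \emph{flow} $\varphi$ assigns a real number to each edge. It is \emph{admissible} if, at every vertex $v$,
\[
s_v+\sum_{e\text{ into }v}\varphi_e-\sum_{e\text{ out of }v}\varphi_e\ \ge\ \operatorname{indegree}(v).
\]
Admissible flows form a convex set. Each defines a multiset
\begin{equation}\label{eq:conveyor}
X[\varphi]=\sum_e\sum_{j=0}^{K_e-1}\delta_{\gamma_e((j+\varphi_e-\lfloor\varphi_e\rfloor)/K_e)}
+\sum_v\Big(s_v+\sum_{e\text{ into }v}\lfloor\varphi_e\rfloor-\sum_{e\text{ out of }v}\lfloor\varphi_e\rfloor\Big)\delta_v .
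\end{equation}
Its multiplicities are nonnegative, and its size does not depend on $\varphi$. Adding $1$ to $\varphi_e$ adds $\delta_{\mathrm{head}(e)}-\delta_{\mathrm{tail}(e)}$.

\begin{lemma}\label{lem:conveyor}
For admissible flows, $W(X[\varphi],X[\psi])\le\max_e\ell_e|\varphi_e-\psi_e|/K_e$.
\end{lemma}
\begin{proof}
Cut the segment from $\varphi$ to $\psi$ wherever a nonconstant coordinate is an integer. Inside each piece the vertex multiplicities are constant, and the riders of $e$ move at speed at most $\ell_e|\varphi_e-\psi_e|/K_e$. There is no jump at a cut, because integer part $a$ with fractional part $1$ gives the same sum in \eqref{eq:conveyor} as integer part $a+1$ with fractional part $0$. Now add up the pieces.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $A,B\subset\R^k$ be at distance at least $2$. Suppose that the points of $X$ outside $A\cup B$ are at distance at least $1$ from each other. If $X'=X+\delta_a-\delta_b$ is a multiset, with $a\in A$ and $b\in B$, then $W(X,X')\ge1$.
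\end{lemma}
\begin{proof}
Let $S$ be the set of points of $X\cup X'$ at distance less than $1$ from $A$. Suppose that $z\in X\cup X'$ is at distance less than $1$ from $w\in S$. If $w\in A$, then $z\in S$. Otherwise $w\notin A\cup B$ and $z\notin B$, so $z\in A$ or $z=w$, and again $z\in S$. A matching of cost less than $1$ would thus preserve the number of points in $S$. But $X'$ has one more than $X$.
\end{proof}

Below, $\operatorname{rd}(X)$ rounds every coordinate to a nearest integer, which moves $X$ by at most $1/2$.

\section{Proof of Theorem~\ref{thm:moderate} -- Moderate Percentiles}\label{app:moderate}

We begin with an inequality saying that a unit step in a random coordinate direction is hard to notice under Gaussian noise. Let $\psi(\alpha)=\alpha\sqrt{\log(e/\alpha)}$, which is concave on $[0,1]$.

\begin{lemma}\label{lem:rect}
Let $x$ be uniform on the torus $\mathbb{T}=(\R/m\Z)^m$, let $G\sim N(0,\sigma^2I)$, and let $J$ be uniform on $\{1,\dots,m\}$, all independent. For measurable $U,V\subseteq\mathbb{T}$, put
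\[
\alpha=\PP[x\in U,\ x+G\in V],\qquad \beta=\PP[x\in U,\ x+e_J+G\in V].
\]
Then $\alpha-\beta\le C\psi(\alpha)/(\sigma\sqrt m)$.
\end{lemma}
\begin{proof}
Let $u$ and $v$ be the indicators of $U$ and $V$, smoothed with variance $\sigma^2/2$. Splitting $G$ into two independent halves gives $\alpha=\EE[u(z)v(z)]$ and $\beta=\EE[u(z)v(z+e_J)]$, with $z$ uniform on $\mathbb{T}$. By \cite[Lemma~2]{salman}, $\Phi^{-1}(u)$ is $(\sqrt2/\sigma)$-Lipschitz, unless $u$ is constant. With the standard bound $\Phi'(\Phi^{-1}(u))\le C\psi(u)$, this gives $\|\nabla u\|_2\le C\psi(u)/\sigma$. The same holds for $v$.

Consider the running minima of $u$ and $v$ along the segment from $z$ to $z+e_j$. Their product starts at $u(z)v(z)$ and ends at no more than $u(z)v(z+e_j)$. It decreases at rate at most $v|\partial_ju|+u|\partial_jv|$. Hence
\[
u(z)v(z)-u(z)v(z+e_j)\le\int_0^1\big(v|\partial_ju|+u|\partial_jv|\big)(z+te_j)\,dt.
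\]
Averaging over $z$ and $j$, and using Cauchy--Schwarz and then Jensen's inequality,
\[
\alpha-\beta\le\frac{\EE\big[v\|\nabla u\|_2+u\|\nabla v\|_2\big]}{\sqrt m}\le\frac{C\,\EE[\psi(uv)]}{\sigma\sqrt m}\le\frac{C\psi(\alpha)}{\sigma\sqrt m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moderate}(a)]
We work in $\R^3$ and set any further coordinates to zero. Let $m=8^d$ be the largest power of $8$ with $30m\le n$. Put
\[
\sigma=C_0\sqrt{\log(nN)/m},\qquad \lambda=\sqrt{2\log(4n/p)},
\]
where $C_0$ is a large constant. We are free to choose $\sigma$, since inflation is defined over all laws on $\XX$. We must show that the inflation $D$ is at least $c/(\sigma\lambda)$. As $D\ge1$, we may assume that $m\ge64$ and $\sigma\lambda\le1/2$.

\emph{The network.} Let $A$ be the union of the axis-parallel lines through $4\Z^3$, and let $B=A+(2,2,2)$. A point of $A$ has two coordinates equal to $0$ modulo $4$, and a point of $B$ has two equal to $2$. So $A$ and $B$ are at distance at least $2$.

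For each dyadic subcube $S$ of the index set $\{0,\dots,2^d-1\}^3$, place a vertex $a_S$ at four times its least corner and a vertex $b_S$ at $a_S+(2,2,2)$. For each singleton $S$, add a straight edge from $b_S$ to $a_S$ with one rider. These $m$ \emph{gates} are at distance at least $2$ from each other. If $S$ has side $2^j$ and parent $S'$, add an edge from $a_S$ to $a_{S'}$ inside $A$ and an edge from $b_{S'}$ to $b_S$ inside $B$. Each has length at most $12\cdot2^j$ and is given $6^j$ riders.

Write $a,b$ for the two vertices of the whole index cube. Every vertex has stock $8$, and $b$ has $m$ more. The total number of points is at most $30m$. We raise the stock of $a$ to make it exactly $n$.

For $x\in\R^m$, put flow $\sum_{i\in S}x_i$ on each edge created for $S$. This flow is conserved except at $a$ and $b$, and is admissible when $0\le\sum_ix_i\le m$. Call the resulting list $X(x)$. For integer vectors $z$,
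\begin{equation}\label{eq:shift}
X(x+z)=X(x)+\Big(\sum_iz_i\Big)(\delta_a-\delta_b).
\end{equation}

\emph{The detector.} Given $x\in\R^m$, subtract a multiple of $me_1$ to obtain $\tilde x$ with coordinate sum in $[0,m)$, and set $f(x)=\operatorname{rd}(X(\tilde x)/\sigma)$. Its points lie in $[0,n]^3$. By \eqref{eq:shift}, $f$ is well defined on $\mathbb{T}$, and
\begin{equation}\label{eq:blind}
f(y+e_j)=f(y+e_1)\qquad\text{for all $y$ and $j$.}
\end{equation}

Call $x$ \emph{central} if the sum of $\tilde x$ lies in $[m/4,3m/4]$. Half of $\mathbb{T}$ is central. For central $x$, Lemma~\ref{lem:gap} gives $W(f(x),f(x+e_1))\ge1/\sigma-1\ge1/(2\sigma)$.

There are fewer than $n$ dyadic subcubes. So with probability at least $1-p/2$, all of them satisfy $|\sum_{i\in S}G_i|\le\lambda\sigma\sqrt{|S|}$. In that event the total sum moves by at most $m/8$ and stays in $[0,m)$, whether we start from $\tilde x$ or $\tilde x+e_1$. Since $2^j\sqrt{8^j}\le6^j$, Lemma~\ref{lem:conveyor} shows that $X$ moves by at most $12\lambda\sigma$. Thus $f(x+G)$ and $f(x+e_1+G)$ are $\rho$-concentrated at $f(x)$ and $f(x+e_1)$, with $\rho=12\lambda+1$.

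\emph{A distinguishing coordinate.} Suppose that $D<1/(4\sigma\rho)$. By Lemma~\ref{lem:basic}(a), for each central $x$, some coordinate has disjoint certified intervals at $x$ and $x+e_1$. One choice of coordinate and order serves a set $E\subseteq\mathbb{T}$ of normalized measure $\mu\ge1/(4N)$. Let $h=\pm r_i\circ f$ be this coordinate, signed so that its interval at $x$ is the lower one. Let $t(x)$ be the upper endpoint of that interval. By \eqref{eq:blind}, for every $x\in E$,
\[
\PP[h(x+G)\le t(x)]\ge\tfrac34,\qquad \PP[h(x+e_J+G)\le t(x)]\le\tfrac14 .
\]

The function $h$ takes at most $(n+1)^{3n}$ values, so their ranks have $O(n\log n)$ bits. Two parties with public coins can compare two $\ell$-bit integers with error at most $1/8$ using $O(\log\ell)$ bits \cite{nisan}. Give one party $t(x)$, for $x$ uniform in $E$, and give the other $h(y)$. The answer ``$h(y)\le t(x)$'' is more likely by at least $1/4$ when $y=x+G$ than when $y=x+e_J+G$. Fix the coins so that this remains true.

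The resulting protocol partitions $E\times\mathbb{T}$ into $M=n^{O(1)}$ product sets, on each of which its answer is constant. Their probabilities $\alpha$ in Lemma~\ref{lem:rect} sum to $\mu$. Summing the lemma over the sets with the above answer, and using concavity, we get
\[
\frac\mu4\le\frac{CM\psi(\mu/M)}{\sigma\sqrt m}\le\frac{C\mu\sqrt{\log(4eNM)}}{C_0\sqrt{\log(nN)}}.
\]
This is false for large $C_0$. Hence $D\ge1/(4\sigma\rho)\ge c/(\sigma\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moderate}(b)]
\emph{Features.} Let $s$ range over the powers of two in $[1,2\Delta]$. Put $\phi(t)=\sqrt{2/s}\cos(\pi t/s)$ for $|t|\le s/2$, and $\phi(t)=0$ otherwise. Then $\|\phi\|_2=1$ and $\|\phi'\|_2=\pi/s$. For $x\in\R^{kn}$, let $\phi_x(y)=\prod_i\phi(y_i-x_i)$. The inner product of $\phi_x$ and $\phi_{x'}$ is a product of numbers in $[0,1]$, the $i$-th of which is at least $1-\pi^2(x_i-x'_i)^2/(2s^2)$. Hence $\|\phi_x-\phi_{x'}\|_2\le\pi\|x-x'\|_2/s$.

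Let $\Psi_s(X)$ be the pointwise root mean square of $\phi_x$ over the $n!$ orderings $x$ of $X$. It is a unit vector of $L^2(\R^{kn})$. Pairing orderings through an optimal matching and using the triangle inequality pointwise gives
\[
\|\Psi_s(X)-\Psi_s(Y)\|_2\le\pi\sqrt{kn}\,W(X,Y)/s .
\]
If $W(X,Y)\ge s$, the two functions are orthogonal and their distance is $\sqrt2$.

\emph{Encoder.} For each $s$, draw $M=\lceil Cn\log\Delta/p\rceil$ standard Gaussian linear functionals $\ell$ on the span of $\Psi_s(\XX)$. The coordinates of $r$ are the maps $\ell\circ\Psi_s$. Let $\lambda=\sqrt{2\log(80/p)}$. For a fixed vector $u\ne0$, we have $\PP[|\ell(u)|>\lambda\|u\|_2]\le p/40$ and $\PP[|\ell(u)|\le\|u\|_2/2]<0.4$. By Chernoff's bound and a union bound over at most $(\Delta+1)^{2kn}$ pairs, we can fix the functionals so that, for every nonzero $u=\Psi_s(X)-\Psi_s(Y)$:
\begin{itemize}
\item[(i)] at most a $p/20$ fraction of them have $|\ell(u)|>\lambda\|u\|_2$;
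\item[(ii)] at most half of them have $|\ell(u)|\le\|u\|_2/2$.
\end{itemize}

\emph{Decoder.} Say that $Y$ \emph{agrees} with $v$ at scale $s$ if $|r_i(Y)-v_i|\le1/4$ on at least $9/10$ of the coordinates of that scale. Let $g(v)$ be a list that agrees with $v$ at the longest run of consecutive scales starting from the largest.

Let $Z$ be $\rho$-concentrated at $X$, and let $s_0$ be the least power of two that is at least $4\pi\lambda\sqrt{kn}\,\rho$. We show that $W(g(v),X)<s_0$ for every $v\in I_1\times\dots\times I_N$. This is trivial if $s_0>\Delta$.

Otherwise fix a scale $s\ge s_0$. By (i), each list in $B(X,\rho)$ differs from $X$ by more than $1/4$ on at most a $p/20$ fraction of the coordinates of that scale. By Markov's inequality, at least $9/10$ of these coordinates satisfy $\PP[|r_i(Z)-r_i(X)|>1/4]\le p/2+p/2$. For them, $I_i$ lies within $1/4$ of $r_i(X)$. So $X$ agrees with $v$ at all scales $s\ge s_0$, and therefore so does $g(v)$. The encodings of $X$ and $g(v)$ then differ by at most $1/2$ on at least $8/10$ of the coordinates of scale $s_0$. By (ii), this rules out $W(g(v),X)\ge s_0$.
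\end{proof}

\section{Proof of Theorem~\ref{thm:extreme}(a) -- Extreme Percentiles}\label{app:extreme}

The next lemma replaces Lemma~\ref{lem:rect}. It assumes nothing about the function $h$.

\begin{lemma}\label{lem:grid}
Let $q\ge1$ be an integer and let $h:\{-2,\dots,3q+3\}^m\to\R$. Call $z\in\{1,\dots,2q\}^m$ \emph{resolved} if
\[
\max_{\|y-z\|\le3}h(y)<\min_{i}\ \min_{\|y-z\|\le3}h(y+qe_i).
\]
The fraction of resolved points is at most $\big(1+m\log_2(3q+6)\big)e^{-m/(4q)}$.
\end{lemma}
\begin{proof}
Replace the values of $h$ by their ranks, which are positive integers at most $(3q+6)^m$. For resolved $z$, let $J_z$ be the nonempty interval of integers $t$ such that
\[
h(y)\le t<h(y+qe_i)\qquad\text{for all $i$ and all $y$ with }\|y-z\|\le1.
\]
A finite interval of positive integers has a unique element divisible by the highest power of two. Call this element $t_z$. Fix $\ell$, and let $E$ be the set of resolved $z$ for which that power is $2^\ell$. There are at most $1+m\log_2(3q+6)$ choices of $\ell$, so it suffices to bound $|E|$.

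If $z,z'\in E$ and $\|z-z'\|\le2$, then both $J_z$ and $J_{z'}$ contain $\max_{\|y-z\|\le3}h(y)$. Their union is an interval, and uniqueness gives $t_z=t_{z'}$. Let $V=E+\{0,1\}^m$. We can therefore define $t$ on $V$ by setting $t(y)=t_z$ for $y\in z+\{0,1\}^m$, and $t$ agrees on any two adjacent points of $V$.

The set $V$ contains no run $y,y+e_i,\dots,y+qe_i$. Indeed, $t$ would be constant on it, while $t(y)<h(y+qe_i)\le t(y+qe_i)$.

Now build $V$ from $E$ by adding $\{0,e_i\}$ for $i=1,\dots,m$ in turn. Before step $i$, the maximal runs in direction $i$ have at most $q$ points, and each gains one point. Hence $(1+1/q)^m|E|\le|V|\le(2q+1)^m$, and
\[
\frac{|E|}{(2q)^m}\le\Big(1-\frac1{2q+2}\Big)^m\le e^{-m/(4q)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extreme}(a)]
Let $T=\lceil C_0\log(nN)\rceil$ for a large constant $C_0$. Let $L$ be the largest integer with $50TL^{k+1}\le n$. Since the inflation $D$ is at least $1$, we may assume that $L\ge2$. Put $q=L^k$ and $m=Tq$. It suffices to show that $D\ge(q-1)/48$.

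\emph{The network.} Write points of $\R^k$ as $(u,t)$, with $u\in\R^{k-1}$ and height $t$. With $u$ ranging over $4\Z\times\Z^{k-2}$, define two interlocking combs
\[
A=\{t=0\}\cup\bigcup_u\{u\}\times[0,L+1],\qquad
B=\{t=L+3\}\cup\bigcup_u\{u+2e_1\}\times[2,L+3].
\]
They are at distance $2$. A \emph{gate} is a segment from $(u+2e_1,t)$ to $(u,t)$ with $t\in\{2,\dots,L+1\}$. Distinct gates are at distance at least $1$. For $j=1,\dots,T$, block $j$ consists of the $q$ gates with $4(j-1)L\le u_1<4jL$ and all other coordinates of $u$ in $\{0,\dots,L-1\}$.

For $j=0,\dots,T$, place vertices $a_j=(4jLe_1,0)$ and $b_j=(4jLe_1,L+3)$, each with stock $10q$. Each gate of block $j$ gets its own \emph{route} of three edges: from $b_j$ to the gate inside $B$, across the gate, and on to $a_j$ inside $A$. The outer edges have length at most $6L$ and $L$ riders. The gate has one rider, and its two endpoints have stock $1$. Finally, add straight \emph{spine} edges from $b_{j-1}$ to $b_j$ and from $a_j$ to $a_{j-1}$, each with $qL$ riders. This uses at most $50TL^{k+1}$ points. We raise the stock of $a_0$ to reach exactly $n$.

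For $x\in[-2,6]^m$, let $X(x)$ be the list with flow $x_i$ on route $i$ and no flow on the spines. This flow is admissible, and stays so if the spine edges carry flows in $[0,1]$. Put $X'(x)=X(x)+\delta_{a_0}-\delta_{b_0}$. Then
\begin{equation}\label{eq:three}
W(X(x),X(y))\le6\|x-y\|,\qquad W(X(x+e_i),X'(x))\le4/q,\qquad W(X(x),X'(x))\ge1.
\end{equation}
The first bound is Lemma~\ref{lem:conveyor} and the third is Lemma~\ref{lem:gap}. For the second, let route $i$ belong to block $j$. Adding a unit of spine flow from $b_0$ to $b_j$ and from $a_j$ to $a_0$ turns $X(x+e_i)$ into $X'(x)$, so Lemma~\ref{lem:conveyor} applies again.

\emph{Counting.} For integer vectors $z$, put $Y(z)=\operatorname{rd}(qX(z/q))$ and $Y'(z)=\operatorname{rd}(qX'(z/q))$. Their points lie in $[0,n]^k$. Let $z\in\{1,\dots,2q\}^m$ and $\|y-z\|\le3$. By \eqref{eq:three},
\[
Y(y)\in B(Y(z),24),\qquad Y(y+qe_i)\in B(Y'(z),24),\qquad W(Y(z),Y'(z))\ge q-1.
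\]

In any ball of $\XX$, choose a minimizer and a maximizer of each $r_i$, and give each choice probability $1/(2N)>p$. The certified intervals of this law run from the minimum to the maximum of $r_i$ on the ball. So if $q-1>48D$, Lemma~\ref{lem:basic}(a) shows that every $z$ is resolved by one of the $2N$ functions $\pm r_i\circ Y$. Lemma~\ref{lem:grid} then gives
\[
1\le2N\big(1+m\log_2(3q+6)\big)e^{-T/4}.
\]
As $m,q\le n$, this is false for large $C_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:embed} -- The Optimal Encoder}\label{app:upper}

Fix $T\ge\log n$ and put
\[
R=\big\lceil(n/T)^{1/(k+1)}\big\rceil,\qquad H=R^{k+1},\qquad \eta=c_0R^{-k},
\]
where $c_0>0$ is a small constant. Then $n\le TH$, and fixed powers of $n$ and $R$ are $e^{O(T)}$. We construct an embedding with $e^{O(T)}$ coordinates and distortion $O(R^k)$. The theorem follows by taking $T=(\log N)/C$.

We write $Q(w,t)$ for the closed cube of center $w$ and radius $t$, and $Z(S)$ for the number of points of $Z$ in $S$. Multisets of different sizes are at infinite distance. A \emph{signature} is a map from multisets to a countable set. It \emph{separates} $X$ and $Y$ if, within its domain, it is constant on $B(X,\eta)$ and on $B(Y,\eta)$, with different values.

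We use one observation repeatedly. Whether $Z(Q(w,t))\ge\theta$ holds is the same for all $Z\in B(X,\eta)$, unless $t$ is within $\eta$ of the $\lceil\theta\rceil$-th smallest distance from $w$ to a point of $X$.

\subsection{Inside a bin}

The first lemma is Barvinok's argument \cite{barvinok}, included for completeness.

\begin{lemma}\label{lem:john}
Let $K$ be the unit ball of a norm on $\R^M$, let $j\ge1$ be an integer, and let $d=\binom{M+j-1}{j}$. There is a set $\mathcal A\subset K$ of at most $d^2$ vectors such that, for all $y\in\R^M$,
\[
\max_{a\in\mathcal A}|a\cdot y|\ge d^{-1/(2j)}\max_{a\in K}|a\cdot y|.
\]
\end{lemma}
\begin{proof}
The tensors $\pm a^{\otimes j}$, $a\in K$, span a space of dimension $d'\le d$. Give it the inner product whose unit ball is their minimum-volume enclosing ellipsoid. By John's theorem \cite{john}, the identity is $\sum_ic_i\,u_i\otimes u_i$ for at most $d'(d'+1)/2$ of these tensors $u_i$, with $c_i\ge0$ and $\sum_ic_i=d'$. Every linear functional $\ell$ therefore has norm at most $\sqrt{d}\max_i|\ell(u_i)|$. Apply this to $\ell(a^{\otimes j})=(a\cdot y)^j$ and take $j$-th roots.
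\end{proof}

\begin{lemma}\label{lem:bin}
Let $U$ be a union of $O(T)$ cubes of radius $R$. There is a random signature on multisets of at most $n$ points of $U$ that separates each fixed pair with $W(X,Y)>40$ with probability $e^{-O(T)}$.
\end{lemma}
\begin{proof}
Let $V$ be the set of points of $\Z^k$ within distance $1$ of $U$, so $|V|=O(TR^k)$. We pick one of four signatures at random. It suffices to show that one of them succeeds with probability $e^{-O(T)}$.

\emph{1. Size.} Output the size of $Z$. From now on we may assume that $X$ and $Y$ have equal size.

\emph{2. One local count.} Pick $v\in V$, $\theta\in\{1,\dots,n\}$ and $t\in\{3/4,9/4\}$ uniformly, and output whether $Z(Q(v,t))\ge\theta$. Since $\eta\le1/4$, this succeeds with probability at least $1/(2n|V|)$ unless, for all $v\in V$,
\begin{equation}\label{eq:local}
Y(Q(v,\tfrac12))\le X(Q(v,1))\qquad\text{and}\qquad X(Q(v,2))\le Y(Q(v,3)).
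\end{equation}
So we may assume \eqref{eq:local}.

\emph{3. Rounded density.} Pick independent uniform radii $t_v\in[1,2]$. For every $v\in V$, record which of the thresholds $1,R^{1/2},R,\dots,R^{k+1}$ are reached by $Z(Q(v,t_v))$. There are $2k+3$ thresholds, so the record is constant on each of the two balls with probability at least $(1-O(\eta))^{|V|}=e^{-O(T)}$. If the records of $X$ and $Y$ differ on at least half of this event, we are done. Otherwise, we condition on radii for which the record has one common value on both balls.

\emph{4. A linear test.} From the record, define weights $\omega_v$. If no threshold is reached, $\omega_v=0$. If $H$ is reached, $\omega_v=2^{j_v}H$, where the $j_v\ge0$ are independent and $\PP[j_v=j]=2^{-j-1}$. Otherwise $\omega_v$ is the largest threshold reached.

Write $n_v=X(Q(v,t_v))$, so $\sum_vn_v\le5^kn$. The probability that $j_v=\lfloor\log_2(n_v/H)\rfloor$ whenever $n_v\ge H$ is at least $\prod_v2^{-n_v/H}\ge2^{-5^kT}$. Condition on this. Then $\omega_v\le n_v\le2\sqrt R\,\omega_v$ for all $v$. By \eqref{eq:local}, for both $Z=X$ and $Z=Y$,
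\begin{equation}\label{eq:weights}
Z(Q(v,\tfrac12))\le2\sqrt R\,\omega_v\qquad\text{and}\qquad \omega_v\le Z(Q(v,3)).
\end{equation}

The tent functions $\lambda_v(z)=\prod_i\max(0,1-|z_i-v_i|)$, $v\in V$, sum to $1$ on $U$. For $a\in\R^V$, let $F_a=\sum_va_v\lambda_v$ and $\langle a,Z\rangle=\sum_{z\in Z}F_a(z)$. Define a norm by
\[
\|a\|_\omega=\|a\|+\sum_v\omega_v\osc_v(a),\qquad \osc_v(a)=\max\{|a_u-a_v|:u\in V,\ \|u-v\|\le2\}.
\]
Let $z,z'\in U$ with $\|z-z'\|\le\eta$, and let $v$ be a lattice point nearest to $z$. Then
\[
|F_a(z)-F_a(z')|=\Big|\sum_u(a_u-a_v)(\lambda_u(z)-\lambda_u(z'))\Big|\le2k\eta\,\osc_v(a).
\]
With \eqref{eq:weights}, this gives
\begin{equation}\label{eq:stable}
|\langle a,Z\rangle-\langle a,X\rangle|\le4k\sqrt R\,\eta\,\|a\|_\omega\qquad\text{for }Z\in B(X,\eta),
\end{equation}
and the same for $Y$.

Next we find a vector $a$ that tells $X$ from $Y$. By Hall's theorem, there is a set $S$ of points of $X$ with $X(S)>Y(S^+)$, where $S^+$ is its closed $40$-neighborhood. Let $a_v$ be $(30-\dist(v,S))/20$, clipped to $[0,1]$. Then $F_a=1$ on $S$ and $F_a=0$ outside $S^+$, so
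\[
\langle a,X\rangle-\langle a,Y\rangle\ge1+\sum_{z\in X\setminus S}F_a(z)+\sum_{z\in Y\cap S^+}(1-F_a(z)).
\]
If $\osc_v(a)\ne0$, then $8\le\dist(v,S)\le32$, so $Q(v,3)\subset S^+\setminus S$. On $Q(v,3)\cap U$ we have $|F_a-a_v|\le1/5$, so one of $F_a$ and $1-F_a$ is at least $1/4$ throughout. By \eqref{eq:weights}, the points in this cube contribute at least $\omega_v/4$ to the two sums. Each point lies in at most $7^k$ such cubes, and $\osc_v(a)\le1$. Therefore
\begin{equation}\label{eq:far}
\langle a,X\rangle-\langle a,Y\rangle\ge\|a\|_\omega/(4\cdot7^k).
\end{equation}

Apply Lemma~\ref{lem:john} to $\|\cdot\|_\omega$ with $j=\lceil T/\log(eR)\rceil$. We have
\[
d^{1/j}\le e(|V|+j)/j=O(R^k\log(eR)),
\]
so $|\mathcal A|=e^{O(T)}$. By \eqref{eq:far}, some $a\in\mathcal A$ satisfies
\[
|\langle a,X\rangle-\langle a,Y\rangle|\ge\frac{c}{R^{k/2}\sqrt{\log(eR)}}\ge\gamma:=32k\sqrt R\,\eta.
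\]
The second inequality holds for small $c_0$ because $k\ge2$.

The fourth signature computes $\omega$ from $Z$, picks $a$ uniformly from the corresponding set $\mathcal A$, and outputs $\lfloor\langle a,Z\rangle/\gamma+\xi\rfloor$, with $\xi$ uniform in $[0,1]$. Under our conditioning, all lists in both balls use the same $a$. For the right $a$, the values at $X$ and $Y$ differ. By \eqref{eq:stable}, $\langle a,Z\rangle/\gamma$ stays within $1/8$ of its value at the center of each ball. So the output is constant on each ball with probability at least $1/2$.
\end{proof}

\subsection{Binning}

A \emph{test} is a map from multisets to $\{0,1\}$.

\begin{lemma}\label{lem:bounded}
Let $P=n^{O(1)}$. There are $e^{O(T)}$ tests on multisets of at most $n$ points of $[0,P]^k$ such that, whenever $W(X,Y)\ge41$, one of them is $0$ at $X$ and $1$ on $B(Y,\eta/2)$.
\end{lemma}
\begin{proof}
We first build a random signature that separates a fixed pair with $W(X,Y)>40$ with probability $e^{-O(T)}$. It is a random choice between two signatures. The \emph{centers} are the $n^{O(1)}$ points of $R\Z^k$ within distance $R$ of $[0,P]^k$.

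\emph{Crowded centers.} For each center $w$, pick an independent uniform $u_w\in[2R,3R]$. Call $w$ \emph{crowded} for $Z$ if $Z(Q(w,u_w))\ge H$. The first signature outputs the set of crowded centers. Only $O(n/H)=O(T)$ centers can be crowded for any list in the two balls. Each has constant status on each ball with probability at least $1-4\eta/R\ge1/2$. So the crowded set is constant on each ball with probability $e^{-O(T)}$. As before, either we are done, or we may condition on both balls having the same crowded set $\mathcal H$, where $|\mathcal H|=O(T)$.

\emph{Bins.} For each center $w\notin\mathcal H$, pick an independent uniform $t_w\in[R/2,R]$. In a fixed order, let the bin of $w$ be $Q(w,t_w)$ minus the earlier bins. One last bin holds the rest of $[0,P]^k$. It lies within distance $R/2$ of $\mathcal H$. Each bin thus lies in a union $U$ of $O(T)$ cubes of radius $R$ that does not depend on the radii $t_w$. The second signature picks a bin uniformly, restricts $Z$ to it, and applies Lemma~\ref{lem:bin} for $U$.

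Call $t_w$ \emph{clear} if it differs by more than $\eta$ from $\|z-w\|$ for every $z\in X\cup Y$. Since $w$ is not crowded, this has probability at least $1-8H\eta/R\ge1/2$. The radii \emph{relevant} to the bin of $w$ are those of the centers within $3R$ of $w$. For the last bin, they are those of the centers within $3R$ of $\mathcal H$. A bin has $O(T)$ relevant radii and is determined by them. If they are clear, no point of $X\cup Y$ can enter or leave the bin by moving at most $\eta$.

Call a bin \emph{far} if the restrictions of $X$ and $Y$ to it are more than $40$ apart. Some bin is always far, since matchings of the bins combine into a matching of the lists. Conditioned on all radii being clear, some fixed bin is therefore far with probability $n^{-O(1)}$. By independence, this probability is unchanged if we condition only on its relevant radii being clear. So with probability $n^{-O(1)}2^{-O(T)}$, the chosen bin is far and its relevant radii are clear. Lemma~\ref{lem:bin} then separates $X$ and $Y$ with probability $e^{-O(T)}$.

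\emph{All pairs.} Compose the signature with a uniformly random map to $\{0,1\}$. With probability $e^{-O(T)}$, the resulting test is $0$ on $B(X,\eta)$ and $1$ on $B(Y,\eta)$. The domain has an $\eta/2$-net of size $e^{O(n\log n)}$. By a union bound, $e^{O(T)}$ independent tests serve all pairs of the net at distance more than $40$. Moving $X$ and $Y$ to the net proves the lemma.
\end{proof}

\subsection{All positions and all scales}

Let $\Theta=\{1,\dots,8n^2\}^k/(8kn^2)$ and $\Lambda=16kn^2$. Each $\theta\in\Theta$ has $\ell_1$-norm at most $1$. Fix $u\ne0$, take $\theta$ uniform, and condition on all its entries except one at which $|u_i|$ is largest. This shows that $|\theta\cdot u|<\|u\|/\Lambda$ has probability at most $1/(8n^2)$, and that $|\theta\cdot u|<\|u\|/(8k)$ has probability at most $1/4$. So for any lists $X,Y$ and any vector $u_0$, some $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:generic}
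|\theta\cdot(z-z')|\ge\|z-z'\|/\Lambda\quad\text{for all }z,z'\in X\cup Y,\qquad |\theta\cdot u_0|\ge\|u_0\|/(8k).
\end{equation}

\begin{lemma}\label{lem:scale}
There is $M=e^{O(T)}$ such that, for every $s>0$, there are $1$-Lipschitz functions $\phi_{s,1},\dots,\phi_{s,M}:\XX_n(\R^k)\to[0,s]$ with the following property. If $s\le W(X,Y)\le2s$, then $\phi_{s,i}(X)=0$ and $\phi_{s,i}(Y)\ge\eta s/82$ for some $i$.
\end{lemma}
\begin{proof}
By scaling, let $s=41$, and put $P=10\Lambda ns$. Choose a direction $\theta\in\Theta$, an interval of ranks, an offset $o\in\{0,P/2\}^k$, and a test from Lemma~\ref{lem:bounded}. These define a test on $\XX_n(\R^k)$: sort $Z$ along $\theta$ with lexicographic tie-breaking, keep the chosen ranks, subtract $o$, reduce coordinates modulo $P$, and apply the chosen test. There are $e^{O(T)}$ choices.

Given $X$ and $Y$, take $\theta$ as in \eqref{eq:generic}. Split the projection of $X\cup Y$ into groups at all gaps longer than $2s$. An optimal matching respects the groups, so each group occupies the same ranks in $X$ and $Y$. In some group, the two restrictions are at distance at least $s$. This group has diameter at most $4\Lambda ns$, so for some $o$ its $1$-neighborhood lies inside one cell of the grid $o+P\Z^k$. Moving points by $\eta/2$ does not change which points hold these ranks. Hence one of our tests is $0$ at $X$ and $1$ on $B(Y,\eta/2)$.

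Let $\phi_{s,i}$ be the distance to the zero set of the $i$-th test, truncated at $s$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:embed}]
Put $c_1=1/(32k)$, $\Gamma=4\Lambda$ and $\delta=\min(c_1/2,\eta/82)$. Choose an integer $\mu=O(\log n)$ with $2^\mu\ge\max(2/\delta,(4\Gamma+8)/c_1)$. Let $d_l(Z)$ be the $l$-th largest of the $\binom n2$ pairwise distances in $Z$. It is $2$-Lipschitz in $Z$. Let $\chi_{s,l}(Z)$ be the distance from $d_l(Z)$ to the complement of the interval $(c_1s/2,4\Gamma s)$.

The embedding has two kinds of coordinates. The first kind lists the sorted values of $\theta\cdot z$, $z\in Z$, for each $\theta\in\Theta$. The second kind consists of the functions
\[
F_{l,i,t_0}(Z)=\sup_{t\equiv t_0\ (\mathrm{mod}\ \mu)}\ \min\big(\chi_{2^t,l}(Z),\ \phi_{2^t,i}(Z)\big),
\]
which are finite because $\chi_{s,l}\le d_l$. There are $e^{O(T)}$ coordinates, and all are $2$-Lipschitz. Let $w=W(X,Y)>0$. We show that some coordinate differs by $\Omega(\eta w)$.

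\emph{Case 1: one of the lists has a pairwise distance in $[c_1w,\Gamma w]$.} By symmetry, say it is $d_l(Y)$. Let $s=2^t$ satisfy $s\le w<2s$, take $i$ from Lemma~\ref{lem:scale}, and let $F=F_{l,i,t}$. The term of scale $s$ gives $F(Y)\ge\delta s$. At $X$, that term vanishes. Terms of smaller scale are at most $2^{-\mu}s\le\delta s/2$. Terms of larger scale vanish because $d_l(X)\le(2\Gamma+4)s$. Hence $F(Y)-F(X)\ge\delta w/4$.

\emph{Case 2: neither list has such a distance.} Take a pair $(x,y)$ of an optimal matching with $\|x-y\|=w$, and take $\theta$ from \eqref{eq:generic} with $u_0=x-y$. Call a point of $X$ \emph{near} if it is within $c_1w$ of $x$, and a point of $Y$ near if it is within $c_1w$ of $y$. The partner of a near point is within $3w\le\Gamma w$ of $y$ or $x$, respectively, so it is near too.

Every other point of $X$ is more than $4\Lambda w$ from $x$, and so projects more than $4w$ from $\theta\cdot x$. Its partner projects more than $3w$ from $\theta\cdot x$, on the same side. All near points project within $2w$ of $\theta\cdot x$. The near points therefore hold the same ranks in the two sorted lists. At these ranks, the entries differ by at least $w/(8k)-2c_1w=w/(16k)$.

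The distortion is thus $O(1/\eta)=O(R^k)$, as required.
\end{proof}

\end{document}
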